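# Sharp Locality Bounds for Degenerate Quadratic Programs over Arbitrary Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** This paper studies how far a change of data propagates in a strongly convex quadratic program (QP) on an arbitrary, possibly infinite, graph. The couplings are assumed to be summable against a weight $\chi$ of the distance, and the Lagrange multipliers to be square summable. The locality theorem of Motee and Jadbabaie covers a single active set whose constraints are uniformly independent. We remove both restrictions.

Suppose that the constraints active before or after the change become uniformly independent once those at $m\ge1$ nodes are discarded, and that $\log\chi$ is concave, unbounded and sublinear. We prove that beyond the distance $\chi^{-1}(u^{-2})+(2m-1)\chi^{-1}(u^{-1})$ the optimizer moves by $O(u)$, relative to the change in the data and in the discarded multipliers. For every such $\chi$ and $m$, this is sharp up to a constant factor in $u$. Thus degeneracy halves a polynomial decay exponent. For exponential couplings the decay remains exponential, with worst-case length proportional to $m$. With no restriction on $m$, the sharp exponent for $\chi(r)=(1+r)^s$ is $\min\{1,s/2\}$. A uniform Slater condition and an $\ell_2$ bound on the data control both $m$ and the multipliers, in which case no rank condition is needed.

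## I. INTRODUCTION

Many problems in networked control and estimation lead to a large QP whose variables and constraints are attached to the nodes of a graph. Receding horizon control of a spatially distributed system is a standard example. A node can compute its part of the solution from nearby information only if distant data have little effect on it. The size of this effect therefore determines how much communication a distributed implementation needs.

In [1, Theorem 4], Motee and Jadbabaie consider a QP on $\ell_2$ defined by spatially decaying (SD) operators. They fix an active set and assume that its rows form an onto operator. They show that, on the corresponding parameter region, the optimizer is affine and its kernel decays, with a smaller decay margin than the data.

In [2], exponential decay of sensitivity is proved for nonlinear programs with finite-range couplings, under a second-order condition and linear independence of the active constraints. In [3], the active set of a QP is allowed to change, and the rate is governed by the worst singular values of the associated basis matrices. Equality-constrained problems are treated under spectral or rank conditions in [4], [5]. In [6], decay is proved for perturbations of the zero solution in a class of nonlinear optimal control problems. For long-range couplings, the Wiener lemmas of [7], [8] remove the loss of margin for a fixed onto active set, under growth conditions on the graph and the weight. Such algebras are applied to distributed control in [9].

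The estimates for inequality constraints in [1]–[3] deteriorate as the active rows approach linear dependence. One nearly parallel pair at a single node is enough to destroy them. Such a pair is hard to exclude, because the active set is not known before the problem is solved.

In this paper we determine what decay survives. We discard the constraints at $m$ nodes, ask for uniform independence only of the remaining active ones, and make no rank assumption on those discarded. Theorem 2 gives the following rates at distance $r$, where $\delta>0$ depends only on the conditioning.

| Coupling $\chi(r)$ | $m=0$ | $1\le m<\infty$ | $m$ unrestricted |
|---|---|---|---|
| $(1+r)^s$ | $r^{-s}$ | $r^{-s/2}$ | $r^{-\min\{1,s/2\}}$ |
| $e^{\tau r^a}$, $0<a<1$ | $e^{-\tau r^a}$ | $\exp\big(-\tau r^a/(2^{1/a}+2m-1)^a\big)$ | $r^{-1}$ |
| $e^{\tau r}$ | $e^{-\delta\tau r}$ | $e^{-\delta\tau r/(2m+1)}$ | $r^{-1}$ |

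The column $m=0$ covers the situation of [1]. The last two columns are the main contribution, and to our knowledge they are new. They bound finite changes of the optimizer, relative to the change in the data and in the discarded multipliers. This form is necessary, because the kernel itself has no uniform decay once $m\ge1$. Both columns are sharp in the worst case, apart from constant prefactors and the factor $\delta$.

We use several known ideas. Conjugation by a weight is due to Combes and Thomas [10], and weighted energy estimates with path-defined weights go back to Agmon [11]. The replacement of a subexponential weight by a flatter equivalent one appears in [7]. The last column rests on a Caccioppoli-type cutoff argument. Square-root stability of optimizers under weak constraint qualifications is classical [12]. The new ingredient is a weight that is flat around each degenerate node, over a radius determined by its value there.

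The paper is arranged as follows. Sections II and III give the notation and the problem. Section IV constructs the weights. Section V gives a checkable condition that bounds $m$ and applies it to receding horizon control. Section VI contains the main theorem and the matching examples.

## II. PRELIMINARIES

The spatial domain $\mathbb G$ is a countable set with a metric $\operatorname{dis}$. No bound on degrees or volume growth is imposed. For nonempty $S\subseteq\mathbb G$, put $d_S(i)=\inf_{k\in S}\operatorname{dis}(i,k)$, and write $d_p=d_{\{p\}}$.

We write $\ell_2$ for any space of square summable sequences $(x_i)_{i\in\mathbb G}$ with $x_i\in\mathbb R^{n_i}$, where the dimensions $n_i\ge0$ are arbitrary. Its norm and the induced operator norm are denoted by $\|\cdot\|$. A scalar function on $\mathbb G$ acts on sequences by multiplication. The relation $\preceq$ between sequences is componentwise.

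As in [1], a *coupling characteristic function* is a continuous nondecreasing $\chi:[0,\infty)\to[1,\infty)$ with $\chi(0)=1$ and $\chi(s+t)\le\chi(s)\chi(t)$. It is *subexponential* if $\log\chi(r)/r\to0$. It is of *concave type* if $\log\chi$ is concave and unbounded. In the latter case it has an inverse function $\chi^{-1}:[1,\infty)\to[0,\infty)$.

For a block operator $\mathcal Q$, let $\|\mathcal Q\|_\chi$ be the supremum of all row sums and all column sums of the array $\|[\mathcal Q]_{ki}\|\,\chi(\operatorname{dis}(k,i))$. The norm in [1] is written with rows only. We include columns because adjoints occur, both there and here. Schur's test gives, for scalars $a_{ki}$,

$$|a_{ki}|\le\chi(\operatorname{dis}(k,i))\ \text{ for all }k,i\quad\Longrightarrow\quad\big\|\big(a_{ki}[\mathcal Q]_{ki}\big)_{k,i}\big\|\le\|\mathcal Q\|_\chi.\tag{1}$$

## III. PROBLEM SETUP

We consider

$$\inf_{x\in\ell_2}\ \tfrac12\langle x,\mathcal Px\rangle+\langle c,x\rangle\qquad\text{subject to}\quad\mathcal Gx\preceq b.\tag{2}$$

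Here $c\in\ell_2$, while $b$ may be any sequence, so that uniform saturation bounds are allowed. Scalar constraints are indexed by $j$, and each belongs to one node.

*Assumption 1:* The operator $\mathcal P$ is self-adjoint and, for some $\kappa\ge1$,
$$\langle x,\mathcal Px\rangle\ge\kappa^{-1}\|x\|^2,\qquad\|\mathcal P\|_\chi\le\kappa,\qquad\|\mathcal G\|_\chi\le\kappa.$$

This assumption is in force throughout. The letter $C$ denotes constants that depend only on $\kappa$.

A *KKT pair* for $(b,c)$ is a pair $x,\lambda\in\ell_2$ with
$$\mathcal Px+c+\mathcal G^*\lambda=0,\qquad\lambda\succeq0,\qquad\mathcal Gx\preceq b,\qquad\lambda_j(b-\mathcal Gx)_j=0\ \text{ for all }j.$$
Then $x$ is the unique optimizer, since $\langle\mathcal Px+c,\hat x-x\rangle=\sum_j\lambda_j(b-\mathcal G\hat x)_j\ge0$ for every feasible $\hat x$.

*Definition 1:* A set $J$ of constraints is *regular* if $\|\mathcal G^*\xi\|\ge\kappa^{-1}\|\xi\|$ for all $\xi\in\ell_2$ supported on $J$.

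The empty set is regular. The rows in $J$ form an onto operator $\mathcal G_J$ exactly when $J$ is regular for some $\kappa$.

Let $(x,\lambda)$ and $(x',\lambda')$ be KKT pairs for $(b,c)$ and $(b',c')$, and put
$$y=x'-x,\qquad\nu=\lambda'-\lambda,\qquad\beta=b'-b,\qquad\gamma=c'-c.$$
These satisfy

$$\mathcal Py+\gamma+\mathcal G^*\nu=0,\qquad\nu_j(\mathcal Gy-\beta)_j\ge0\ \text{ for all }j.\tag{3}$$

Indeed, the last product equals $\lambda'_j(b-\mathcal Gx)_j+\lambda_j(b'-\mathcal Gx')_j$.

Fix a regular set $J$, and let $\zeta$ be $\nu$ with its entries in $J$ set to zero. The nodes at which $\zeta\ne0$ are called *defects*. Only constraints that lie outside $J$ and are active at $x$ or $x'$ can create a defect. For a nonempty set $S$ of nodes, define

$$\Delta=\|\chi(d_S)\beta\|+\|\chi(d_S)\gamma\|,\qquad\Lambda=\|\zeta\|,\qquad T(r)=\Big(\sum_{d_S(k)\ge r}|y_k|^2\Big)^{1/2}.\tag{4}$$

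If the data change only on $S$, then $\Delta=\|\beta\|+\|\gamma\|$. Our goal is to bound $T(r)$, and hence the change of the optimizer at each node at distance at least $r$ from $S$.

## IV. SPATIALLY DECAYING OPERATORS AND SLOW WEIGHTS

### A. Definitions

Set $\delta=1/(40\kappa^6)$.

*Definition 2:* A positive function $w$ on $\mathbb G$ is a *slow weight* if $w$ and $1/w$ are bounded and $w_k/w_i\le1+\delta\chi(\operatorname{dis}(k,i))$ for all $k,i$.

If $w$ is slow, then so is $1/w$, and $|w_k/w_i-1|\le\delta\chi(\operatorname{dis}(k,i))$. By (1),

$$\|w\mathcal Qw^{-1}-\mathcal Q\|\le\delta\kappa,\qquad\|w\mathcal Qw^{-1}\|\le2\kappa\qquad\text{for }\mathcal Q\in\{\mathcal P,\mathcal G,\mathcal G^*\}.\tag{5}$$

*Definition 3:* A coupling characteristic function $\phi\le\chi$ is a *rate with constant* $\Gamma\ge1$ if
$$\phi(s_1+\dots+s_n)\le\Gamma\prod_{l=1}^n\big(1+\delta\chi(s_l)\big)\qquad\text{for all }n\ge1,\ s_l\ge0.$$

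*Lemma 1:* The function $\chi^\delta$ is a rate with $\Gamma=1$. If $\chi$ is subexponential and of concave type, then $\chi$ itself is a rate, with $\Gamma$ depending only on $\chi$ and $\kappa$.

*Proof:* The first claim follows from submultiplicativity and $t^\delta\le1+\delta t$.

For the second, let $\omega=\log\chi$, with right derivative $\omega'$. We have $\omega'(t)\le\omega(t)/t\to0$. Concavity gives $\omega(t)-t\omega'(t)\ge\omega(s)-s\omega'(t)$ for each fixed $s$. Since $\omega$ is unbounded, $\omega(t)-t\omega'(t)\to\infty$. Choose $r_0>0$ such that this quantity is at least $\log(1/\delta)$ for $t\ge r_0$. Then choose $r_1\ge r_0$ with $r_0\omega'(r_1)\le\log(1+\delta)$.

Let $s_1$ be the largest $s_l$, let $t=\max\{s_1,r_1\}$, and put $e_l=\log(1+\delta\chi(s_l))$. If $s_l\le r_0$, then $s_l\omega'(t)\le\log(1+\delta)\le e_l$. Otherwise
$$s_l\omega'(t)\le s_l\omega'(s_l)\le\omega(s_l)+\log\delta\le e_l.$$
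By concavity, $\omega(\sum_l s_l)\le\omega(t)+\sum_{l\ge2}e_l$. Finally, $\omega(t)\le e_1+\log\Gamma$ for $\Gamma=\max\{\chi(r_1),1/\delta\}$. ∎

From now on $\phi$ is a rate with constant $\Gamma$, and $\omega=\log\phi$. Since $\omega$ is nondecreasing and subadditive, $|\omega(s)-\omega(t)|\le\omega(|s-t|)$.

*Lemma 2:* Let $g\ge0$ be a bounded function on $\mathbb G$ with $|g_k-g_i|\le\omega(\operatorname{dis}(k,i))$. Let $\mathcal V$ be a set of $N\ge0$ real numbers. There is a function $f\ge0$ such that $e^f$ is slow, $f$ is constant on $\{g=v\}$ for each $v\in\mathcal V$, and
$$g-(N+1)\log\Gamma\le f\le g,\qquad|f_k-f_i|\le|g_k-g_i|+\log\Gamma.$$

*Proof:* Define
$$f^0_k=\inf\Big\{g_{i_0}+\sum_{l=1}^n\log\big(1+\delta\chi(\operatorname{dis}(i_{l-1},i_l))\big)\Big\},$$
where the infimum is over all chains $i_0,\dots,i_n=k$ with $n\ge0$. Then $0\le f^0\le g$, and appending one step to a chain shows that $e^{f^0}$ is slow. By Definition 3, each expression in the infimum is at least
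$$g_{i_0}+\omega(\operatorname{dis}(i_0,k))-\log\Gamma\ge g_k-\log\Gamma.$$
Thus $g-\log\Gamma\le f^0\le g$.

Let $U=\bigcup_{v\in\mathcal V}[v-\log\Gamma,v]$, and let $F(t)$ be the Lebesgue measure of $[0,t]\setminus U$. On $[0,\infty)$, the function $F$ is 1-Lipschitz, is constant on each of these intervals, and satisfies $t-N\log\Gamma\le F(t)\le t$. Hence $f=F\circ f^0$ has the stated properties. ∎

### B. Elimination of the Regular Constraints

For a regular set $J$, let $\mathcal L=(\mathcal G_J\mathcal G_J^*)^{-1}\mathcal G_J$, with its output extended by zero outside $J$. Then $\mathcal L\mathcal G^*\xi=\xi$ for $\xi$ supported on $J$. Put $\mathcal H=\mathcal I-\mathcal L\mathcal G^*$. If $J$ is empty, then $\mathcal L=0$.

*Lemma 3:* For every slow weight, $\|w\mathcal Lw^{-1}\|\le4\kappa^3$ and $\|w\mathcal Hw^{-1}\|\le9\kappa^4$. If $\xi$ is supported at a single node $p$, then

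$$\|\phi(d_p)\mathcal H\xi\|+\|\phi(d_p)\mathcal G^*\mathcal H\xi\|\le C\Gamma\|\xi\|.\tag{6}$$

*Proof:* The operator $\mathcal A=\mathcal G_J\mathcal G_J^*$ has $\|\mathcal A^{-1}\|\le\kappa^2$. By (5),
$$\|w\mathcal Aw^{-1}-\mathcal A\|\le3\delta\kappa^2\le\tfrac12\kappa^{-2}.$$
Therefore $\|w\mathcal A^{-1}w^{-1}\|\le2\kappa^2$, and the first two bounds follow from (5).

Apply Lemma 2 to $g=\min\{\omega(d_p),V\}$ with $\mathcal V=\emptyset$. This gives a slow weight with $w_p=1$ and $w\ge\min\{\phi(d_p),e^V\}/\Gamma$. For this weight, $\|w\mathcal H\xi\|+\|w\mathcal G^*\mathcal H\xi\|\le C\|\xi\|$. Letting $V\to\infty$ proves (6). ∎

### C. Weights That Are Flat near Given Nodes

For $\phi$ of concave type, $m\ge1$ and $r>0$, let $\phi^{[m]}(r)$ be the unique number $W>1$ satisfying

$$\phi^{-1}(W^2)+(2m-1)\,\phi^{-1}(W)=r.\tag{7}$$

If $\phi(r)=(1+r)^s$, then $\phi^{[m]}(r)\sim r^{s/2}$ as $r\to\infty$. If $\phi(r)=e^{\tau r^a}$ with $0<a\le1$, then $\log\phi^{[m]}(r)=\tau r^a/(2^{1/a}+2m-1)^a$.

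*Theorem 1:* Let $\phi$ be a rate of concave type, let $p_1,\dots,p_m$ be nodes, and let $r>0$. There is a slow weight $w\le\phi(d_S)$ such that, for each $p\in\{p_1,\dots,p_m\}$,

$$|w^2-w_p^2|\le\Gamma\,w\,\phi(d_p),\qquad w^2\le\phi(d_p)\,\phi(d_S),\tag{8}$$

and such that, on $\{d_S\ge r\}$,

$$w\ge\max\Big\{\Gamma^{-m-1}\phi^{[m]}(r),\ \Gamma^{-3}\phi\big(\tfrac r{m+1}\big)^{1/2}\Big\}.\tag{9}$$

*Proof:* See the Appendix. ∎

## V. MARGIN CONDITIONS AND RECEDING HORIZON CONTROL

The number of defects and the size of $\Lambda$ can be bounded without knowing the optimal active set.

*Definition 4:* For a regular set $J$ and $\varepsilon,\rho>0$, let $\mathbb P(J,\varepsilon,\rho)$ be the set of parameters $(b,c)$ that admit a feasible point $x^0\in\ell_2$ with
$$(b-\mathcal Gx^0)_j\ge\varepsilon\ \text{ for all }j\notin J,\qquad\|\mathcal Px^0+c\|\le\rho.$$

For $J=\emptyset$ this is a uniform Slater condition, and it involves no rank assumption. In general it asks for independence only of the nearly active constraints at one feasible point. The radius $\rho$ may be arbitrarily large.

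*Lemma 4:* Each $(b,c)\in\mathbb P(J,\varepsilon,\rho)$ has a KKT pair with $\sum_{j\notin J}\lambda_j\le\kappa\rho^2/(4\varepsilon)$. At most $\kappa^4\rho^2/\varepsilon^2$ constraints outside $J$ are active at the optimizer.

*Proof:* After a translation we may assume $x^0=0$. Then $b\succeq0$, $b_j\ge\varepsilon$ outside $J$, and $\|c\|\le\rho$.

Keep only a finite set of constraints. By Farkas' lemma, the resulting problem has a KKT pair $(x,\lambda)$. Pairing the stationarity equation with $x$ gives
$$\langle x,\mathcal Px\rangle+\langle c,x\rangle+\sum_j\lambda_jb_j=0.$$
Hence $\|x\|\le\kappa\rho$ and
$$\varepsilon\sum_{j\notin J}\lambda_j\le\rho\|x\|-\kappa^{-1}\|x\|^2\le\kappa\rho^2/4.$$
Stationarity and regularity then bound the part of $\lambda$ on $J$ in $\ell_2$, independently of the finite set.

Let the finite sets increase to the set of all constraints, and take a weakly convergent subsequence of the pairs. Stationarity passes to the limit. Feasibility, nonnegativity and complementarity pass to the limit one constraint at a time. The two bounds persist by lower semicontinuity.

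Finally, an active constraint outside $J$ has $(\mathcal Gx)_j\ge\varepsilon$, while $\|\mathcal Gx\|\le\kappa^2\rho$. This gives the count. ∎

In [1, Section V], receding horizon control with initial state $\psi_0$ is reduced to
$$\inf_{\mathbf u}\ \tfrac12\langle\mathbf u,\mathcal L_0\mathbf u\rangle+\langle\mathbf u,\mathcal L_1\psi_0\rangle\qquad\text{subject to}\quad\mathcal M\mathbf u\preceq\mathcal N+\mathcal E\psi_0.$$
Suppose that $\mathcal L_0$ and $\mathcal M$ satisfy Assumption 1, and that $\|\mathcal L_1\|_\chi,\|\mathcal E\|_\chi\le\kappa$. If two initial states differ only on $S$, then (1) gives $\Delta\le2\kappa\|\psi_0'-\psi_0\|$.

Definition 4 holds with $J=\emptyset$ whenever some input sequence satisfies the constraints with a uniform margin. For example, take coupled input constraints, with $\mathcal E=0$ and all entries of $\mathcal N$ at least $\varepsilon$. The input $\mathbf u=0$ then works for every initial state with $\|\psi_0\|\le\rho/\kappa$.

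## VI. ANALYSIS OF THE DEGENERATE QUADRATIC PROGRAMMING PROBLEM

### A. Decay of the Optimal Solution

We can now state the main result.

**Theorem 2:** Let Assumption 1 hold, let $J$ be regular, and let $\phi$ be a rate with constant $\Gamma$. Consider any two KKT pairs of (2) with $\Delta<\infty$, in the notation (4). Their active sets need not agree. The following hold for all $r>0$.

(a) If there are no defects, then
$$\|\phi(d_S)y\|+\|\phi(d_S)\nu\|\le C\Gamma\Delta.$$
In particular, $T(r)\le C\Gamma\Delta/\phi(r)$.

(b) If there are at most $m$ defects, where $1\le m<\infty$, and $\phi$ is of concave type, then

$$T(r)\le C\sqrt m\,(\Delta+\Lambda)\,\min\left\{\frac{\Gamma^{m+3}}{\phi^{[m]}(r)},\ \frac{\Gamma^5}{\phi\big(r/(m+1)\big)^{1/2}}\right\}.\tag{10}$$

(c) For any set of defects, finite or infinite,
$$T(r)\le C\,\vartheta(r)\,(\Delta+\Lambda),\qquad\text{where}\quad\vartheta(r)=\sup_{0\le t\le r}\frac{t}{r\,\chi(t)^{1/2}}.$$

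By Lemma 1, one may always take $\phi=\chi^\delta$ and $\Gamma=1$. One may take $\phi=\chi$ when $\chi$ is subexponential and of concave type. These choices give the table in Section I.

*Proof:* The argument uses only the relations (3). For a bounded scalar function $w$, put
$$h=w^2\beta+\mathcal Gw^2y-w^2\mathcal Gy,\qquad Y=\|wy\|,\qquad\Delta_w=\|w\beta\|+\|w\gamma\|.$$
Pair the equation in (3) with $w^2y$. The inequalities in (3) give $\langle\nu,w^2\mathcal Gy\rangle\ge\langle\nu,w^2\beta\rangle$, so

$$\langle w^2y,\mathcal Py\rangle\le-\langle wy,w\gamma\rangle-\langle\nu,h\rangle.\tag{11}$$

Since $\nu-\zeta$ is supported on $J$, applying $\mathcal L$ to the equation in (3) gives

$$\nu=\nu^\circ+\mathcal H\zeta,\qquad\nu^\circ=-\mathcal L(\mathcal Py+\gamma).\tag{12}$$

Suppose now that $w$ is slow. By (5) and Lemma 3,

$$\langle w^2y,\mathcal Py\rangle\ge(\kappa^{-1}-\delta\kappa)Y^2,\qquad\|w\nu^\circ\|\le8\kappa^4Y+4\kappa^3\Delta_w.\tag{13}$$

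Moreover, $w^{-1}h=w\beta+(w^{-1}\mathcal Gw-w\mathcal Gw^{-1})wy$, so $\|w^{-1}h\|\le\Delta_w+2\delta\kappa Y$. Inserting these bounds in (11), we obtain
$$(\kappa^{-1}-\delta\kappa-16\delta\kappa^5)Y^2\le C(Y\Delta_w+\Delta_w^2)+|\langle\mathcal H\zeta,h\rangle|.$$
The coefficient on the left is at least $1/(2\kappa)$. Therefore every slow weight satisfies

$$Y^2\le C\big(\Delta_w^2+|\langle\mathcal H\zeta,h\rangle|\big).\tag{14}$$

*Part (a).* Here $\zeta=0$, so (12)–(14) give $\|wy\|+\|w\nu\|\le C\Delta_w$. Lemma 2, applied to $g=\min\{\omega(d_S),V\}$ with $\mathcal V=\emptyset$, provides a slow weight with
$$\min\{\phi(d_S),e^V\}/\Gamma\le w\le\chi(d_S).$$
Then $\Delta_w\le\Delta$, and the claim follows as $V\to\infty$.

*Part (b).* Apply Theorem 1 to a list $p_1,\dots,p_m$ containing the defects, with repetitions if necessary. The resulting weight has $\Delta_w\le\Delta$. For each defect $p$, let $\zeta^p$ be the part of $\zeta$ at $p$, and put $\eta^p=\mathcal H\zeta^p$. The constant $w_p^2$ commutes with $\mathcal G$, so
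$$\langle\eta^p,h\rangle=\langle\eta^p,w^2\beta\rangle+\langle\mathcal G^*\eta^p,(w^2-w_p^2)y\rangle-\langle\eta^p,(w^2-w_p^2)\mathcal Gy\rangle.$$
Using (8), and then (5) and (6), we find
$$\begin{aligned}|\langle\eta^p,h\rangle|&\le\|\phi(d_p)\eta^p\|\,\Delta+\Gamma\|\phi(d_p)\mathcal G^*\eta^p\|\,Y+\Gamma\|\phi(d_p)\eta^p\|\,\|w\mathcal Gy\|\\&\le C\Gamma^2\|\zeta^p\|(\Delta+Y).\end{aligned}$$
Since $\sum_p\|\zeta^p\|\le\sqrt m\,\Lambda$, inequality (14) becomes
$$Y^2\le C\big(\Delta^2+\Gamma^2\sqrt m\,\Lambda(\Delta+Y)\big).$$
Thus $Y\le C(\Delta+\Gamma^2\sqrt m\,\Lambda)$. Combining this with (9) proves (10).

*Part (c).* Taking $w=1$ in (14) gives $\|y\|^2\le C(\Delta^2+\Lambda\Delta)$. Together with (12), this shows
$$B:=\Delta+\|y\|+\|\nu\|\le C(\Delta+\Lambda).$$
Now take $w=\min\{d_S/r,1\}$ in (11), and write $\vartheta=\vartheta(r)$. For all $t\ge0$ we have $\min\{t/r,1\}\le\vartheta\chi(t)^{1/2}$. Consequently,
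$$|w_k-w_i|\le\vartheta\,\chi(\operatorname{dis}(k,i))^{1/2},\qquad\|w\gamma\|\le\vartheta\Delta,\qquad\|w^2\beta\|\le\vartheta^2\Delta.$$
Apply (1), using the identity $w_k^2-w_i^2=2(w_k-w_i)w_i+(w_k-w_i)^2$ for the second bound below. This gives
$$\|w\mathcal P-\mathcal Pw\|\le\kappa\vartheta,\qquad\|h\|\le\vartheta^2\Delta+2\kappa\vartheta Y+\kappa\vartheta^2\|y\|.$$
The left side of (11) is therefore at least $\kappa^{-1}Y^2-\kappa\vartheta Y\|y\|$, and we obtain $Y^2\le C(\vartheta BY+\vartheta^2B^2)$. Hence $T(r)\le Y\le C\vartheta B$. ∎

We first specialize to the setting of [1]. For a fixed onto active set $J$, the gains in [1, Theorem 4] are the operators $\mathcal K,\mathcal K_0$ for which $y=\mathcal K\beta+\mathcal K_0\gamma$ minimizes $\frac12\langle y,\mathcal Py\rangle+\langle\gamma,y\rangle$ subject to $(\mathcal Gy-\beta)_j=0$ for $j\in J$.

*Corollary 1:* If $J$ is regular, then
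$$\|[\mathcal K]_{ki}\|+\|[\mathcal K_0]_{ki}\|\le\frac{C\Gamma}{\phi(\operatorname{dis}(k,i))}.$$
In particular, if $\chi$ is subexponential and of concave type, the kernel bound has no loss of decay margin on any graph.

*Proof:* This $y$ and its multiplier satisfy (3) with $\zeta=0$. Apply the proof of part (a) with $S=\{i\}$ and with $\beta,\gamma$ supported at $i$. ∎

The next consequence makes no assumption on the optimal active sets.

*Corollary 2:* Let $(b,c),(b',c')\in\mathbb P(J,\varepsilon,\rho)$ with $\Delta<\infty$, and let $\phi$ be a rate of concave type. Then (10) holds with $m=\lceil2\kappa^4\rho^2/\varepsilon^2\rceil$ and with $\Lambda$ replaced by $\kappa\rho^2/(2\varepsilon)$. In particular,
$$T(r)\le C\sqrt m\,(\Delta+\rho^2/\varepsilon)\,e^{-\delta\tau r/(2m+1)}\qquad\text{if }\chi(r)=e^{\tau r},$$
$$T(r)\le C_s\,m^{(s+1)/2}(\Delta+\rho^2/\varepsilon)\,r^{-s/2}\qquad\text{if }\chi(r)=(1+r)^s,$$
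where $\tau,s>0$ and $C_s$ depends only on $\kappa$ and $s$.

*Proof:* Apply Theorem 2(b) to the KKT pairs supplied by Lemma 4, and use Lemma 1. ∎

### B. Sharpness

The examples below may depend on $r$, but their conditioning does not.

**Theorem 3:** Let $\chi$ be of concave type, $\mathbb G=\mathbb Z$, $S=\{0\}$, $J=\emptyset$ and $\kappa=5\chi(1)$.

(a) For every $m\ge1$ and $r>0$, there is a problem satisfying Assumption 1, with two KKT pairs and $m$ defects, such that
$$T(r)\ge\frac{\Delta+\Lambda}{3m^{3/2}\,\chi^{[m]}(r)}>0.$$
Both parameters belong to $\mathbb P(\emptyset,1,2\sqrt{m+1})$.

(b) For every integer $r\ge1$, there is a problem satisfying Assumption 1, with nearest-neighbor couplings and two KKT pairs, such that $T(r)\ge(\Delta+\Lambda)/(5r)>0$.

*Proof:* Let $W\ge1$, and let $q_1,q_2$ be positive integers with $\chi(q_1)\le\chi(1)W$ and $\chi(q_2)\le\chi(1)W^2$. Place one scalar variable at each integer and take $\mathcal P=\mathcal I$. For $1\le a\le m$, put $t_a=q_2+2(a-1)q_1$. Denote the variables at $0$, $t_a$ and $t_a+q_1$ by $\xi_0$, $z_a$ and $\xi_a$.

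At node $t_a$, impose the two constraints $z_a\pm F_a\le1$, where
$$F_1=W^{-1}\xi_1-W^{-2}\xi_0,\qquad F_a=W^{-1}(\xi_a-\xi_{a-1})\quad(a\ge2).$$
There are no other constraints. Then $\|\mathcal G\|_\chi\le\sqrt2\,(1+2\chi(1))\le\kappa$.

Let $\langle c,x\rangle=-2\sum_az_a$. A KKT pair is given by $z_a=1$, all other variables zero, and all multipliers equal to $1/2$.

Let $b'=b$, and let $c'$ differ from $c$ only in $c'_0=-1/m-W^{-2}$. Put $\pi_a=(m-a+1)/m$, so that $\pi_1=1$ and $\pi_{m+1}=0$. Take
$$z'_a=1,\qquad\xi'_0=\frac1m,\qquad\xi'_a=\frac1{mW},\qquad(\lambda')_a^{\pm}=\frac{1\mp\pi_a}2,$$
with all other variables zero. Every $F_a$ vanishes, so every constraint is active, and the multipliers are nonnegative. Stationarity in $z_a$, $\xi_0$ and $\xi_a$ reads
$$1-2+1=0,\qquad\frac1m+c'_0+\frac{\pi_1}{W^2}=0,\qquad\frac1{mW}-\frac{\pi_a-\pi_{a+1}}W=0.$$
All three identities hold, so this is a KKT pair.

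There are $m$ defects, and $\Delta+\Lambda\le2+\sqrt{m/2}\le3\sqrt m$. The point $x^0=0$ has margin $1$, and $\|c\|,\|c'\|\le2\sqrt{m+1}$.

For (a), choose $W=\chi^{[m]}(r)$, $q_1=\lceil\chi^{-1}(W)\rceil$ and $q_2=\lceil\chi^{-1}(W^2)\rceil$. By (7), the variable $\xi_m$ lies at distance $q_2+(2m-1)q_1\ge r$ from the origin. Hence $T(r)\ge1/(mW)$.

For (b), choose $W=q_1=q_2=1$ and $m=r$. The variable $\xi_a$ lies at $2a$, so at least $m/2$ of these variables are at distance at least $r$. Hence $T(r)\ge(2m)^{-1/2}\ge(\Delta+\Lambda)/(5r)$. ∎

For subexponential $\chi$ of concave type and fixed $m\ge1$, Theorems 2 and 3 show that the worst value of $T(r)/(\Delta+\Lambda)$ has exact order $1/\chi^{[m]}(r)$. For exponential $\chi$, the worst decay length has order $m$.

When $m$ is unrestricted and $\chi(r)=(1+r)^s$, we have $\vartheta(r)\le r^{-\min\{1,s/2\}}$. This is matched by Theorem 3(a) with $m=1$ if $s\le2$, and by Theorem 3(b) if $s\ge2$. For the other weights in the table, $\vartheta(r)=O(1/r)$, which is matched by Theorem 3(b).

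*Remark 1:* The term $\Lambda$ cannot be dropped. Place $z,\xi_0$ at node $0$ and $\xi_1$ at node $r$. Minimize $\frac12(z^2+\xi_0^2+\xi_1^2)-2z+c_0\xi_0$ subject to the two constraints $z\pm(\xi_1-\xi_0)/\chi(r)\le1$, both at node $0$. For $|c_0|\le2/\chi(r)$, the solution is $z=1$ and $\xi_0=\xi_1=-c_0/2$, with multipliers $\frac12\pm\frac14\chi(r)c_0$. The gain across distance $r$ thus has magnitude $1/2$ for every $r$. A single defect destroys the uniform decay of the kernel, but only over a short range of parameters.

## VII. CONCLUSIONS

We have shown that strongly convex QPs with SD couplings and square summable multipliers remain local when the active set changes and its rows lose independence. For subexponential couplings of concave type, equation (7) gives the exact worst-case order of decay with $m$ defects. For exponential couplings, it gives the decay length up to a factor depending on the conditioning. A uniform Slater condition with $\ell_2$-bounded data makes the bounds unconditional on the active set. We have not optimized the dependence of the prefactors on $m$ and $\kappa$, and linear programs are not covered.

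## VIII. APPENDIX: PROOF OF THEOREM 1

Let $R=\omega^{-1}$. This function is continuous, increasing and convex on $[0,\infty)$, with $R(0)=0$. Order the nodes so that the numbers $t_a=d_S(p_a)$ are nondecreasing, and put $t_0=0$.

Given $V>0$, call levels $0=v_0\le v_1\le\dots\le v_m\le V$ *compatible* if, for all $a,l\in\{0,\dots,m\}$,

$$v_l<v_a\ \Longrightarrow\ t_a-t_l\ge R(v_l)+R(2v_a-v_l),\tag{15}$$

$$v_l<V\ \Longrightarrow\ r-t_l\ge R(V).\tag{16}$$

We first build a weight from compatible levels. We then give two choices of levels, one for each term in (9).

*Step 1: From levels to a weight.* Define
$$\bar g(t)=\min\Big\{V,\ \min_{0\le l\le m}\max\{v_l,\omega(|t-t_l|)\}\Big\},\qquad g=\bar g\circ d_S.$$
Then $|g_k-g_i|\le\omega(\operatorname{dis}(k,i))$. The term $l=0$ shows that $g\le\omega(d_S)$. By (16), $g=V$ on $\{d_S\ge r\}$.

We claim that, for all $a$ and $t$,

$$|\bar g(t)-v_a|\le\big(\omega(|t-t_a|)-v_a\big)_+.\tag{17}$$

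The upper bound on $\bar g(t)$ comes from the term $l=a$. For the lower bound, suppose $z=\bar g(t)<v_a$. Then some $l$ has $v_l\le z$ and $|t-t_l|\le R(z)$. By convexity, the function $v\mapsto R(v)+R(2v_a-v)$ is nonincreasing on $[0,v_a]$. Hence (15) gives
$$|t-t_a|\ge R(v_l)+R(2v_a-v_l)-R(z)\ge R(2v_a-z).$$
This says that $v_a-z\le\omega(|t-t_a|)-v_a$, which proves (17).

It follows that, for $p=p_a$,

$$g_p=v_a,\qquad|g-g_p|\le\big(\omega(d_p)-g_p\big)_+.\tag{18}$$

Apply Lemma 2 with $\mathcal V=\{v_1,\dots,v_m\}$, and let $N$ be the number of distinct elements of this set. The slow weight $w=e^f$ satisfies $w\le e^g\le\phi(d_S)$, and

$$w\ge\Gamma^{-N-1}e^V\quad\text{on }\{d_S\ge r\}.\tag{19}$$

We check (8) at a node $i$. If $\omega(d_p(i))\le g_p$, then $g_i=g_p$ by (18), so $w_i=w_p$. Otherwise
$$\frac{|w_i^2-w_p^2|}{w_i}\le w_p\,e^{|f_i-f_p|}\le\Gamma e^{g_p+|g_i-g_p|}\le\Gamma\phi(d_p(i)).$$
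This proves the first inequality in (8).

For the second, it suffices to show that $2g_i\le\omega(d_p(i))+\omega(d_S(i))$. This is immediate if $g_i\le\omega(d_p(i))$. Otherwise (18) gives $0<g_i\le v_a$. Then (15) with $l=0$ yields
$$2g_i\le2v_a\le\omega(t_a)\le\omega(d_p(i))+\omega(d_S(i)).$$

*Step 2: The first choice of levels.* Let $V=\log\phi^{[m]}(r)$, so that $r=R(2V)+(2m-1)R(V)$.

Given $v_0,\dots,v_{a-1}$, let $v_a$ be the largest $v\in[v_{a-1},V]$ such that
$$t_a-t_l\ge R(v_l)+R(2v-v_l)\qquad\text{for every }l<a\text{ with }v_l<v.$$
The value $v_{a-1}$ qualifies because $t_a\ge t_{a-1}$. The supremum of the qualifying values qualifies by continuity. Thus $v_a$ is well defined, and (15) holds.

We prove by induction on $a\ge1$ that

$$v_a<V\ \Longrightarrow\ t_a\le R(2v_a)+(2a-2)R(v_a).\tag{20}$$

If $v_a<V$, then maximality and continuity give an index $l<a$ with
$$t_a-t_l\le R(v_l)+R(2v_a-v_l).$$
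If $l=0$, this implies (20). If $l\ge1$, then $v_l<V$, and the induction hypothesis gives
$$t_a\le R(2v_l)+(2l-1)R(v_l)+R(2v_a-v_l).$$
The right side is a convex function of $v_l\in[0,v_a]$. Its values at the endpoints are $R(2v_a)$ and $R(2v_a)+2lR(v_a)$. Since $l\le a-1$, inequality (20) follows.

By (20), every $l\ge1$ with $v_l<V$ satisfies $t_l\le R(2V)+(2m-2)R(V)=r-R(V)$. The same bound is trivial for $l=0$. Thus (16) holds. Since $N\le m$, (19) gives the first term in (9).

*Step 3: The second choice of levels.* Let $V=\frac12\omega(r/(m+1))$. Divide $[0,r]$ into $m+1$ intervals of length $r/(m+1)=R(2V)$. The interior of one of them contains no $t_a$. Assign level $0$ to the points on its left and level $V$ to those on its right. Conditions (15) and (16) hold, and $N\le2$. Now (19) gives the second term in (9).

Of the two weights, choose the one with the larger lower bound. ∎
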